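\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Rem}[Lem]{Remark}
\newtheorem{Ax}[Lem]{Axiom}
\newcommand{\qed}{\hfill\rule{6pt}{6pt}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ddp}{\mathrm{d}_p}

\begin{document}

\title{On a parameter-free grouping axiom for classical and quantum Tsallis relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tsallis relative entropy of probability distributions was characterized in {\it S. Furuichi, IEEE Trans. Inform. Theory, Vol.51 (2005)} by a grouping axiom with the prescribed weights $c^qd^{1-q}$. Here the weights and the parameter $q$ are removed from the axiom, and density matrices are admitted. All results concern the strictly positive states of a single classical or quantum system with $n\geq 4$ levels.
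{\it Uniqueness}: Let $D(\rho|\sigma)\geq 0$ vanish for $\rho=\sigma$. Suppose that, when weight is moved between two complementary blocks of $\sigma$, $D$ varies like one fixed two-point divergence, which is smooth and has a negative mixed derivative. Then $D$ is a multiple of $\log\Tr\rho^q\sigma^{1-q}/(q(q-1))$, with limits taken at $q=0,1$. This is Tsallis relative entropy on a logarithmic scale. No continuity, symmetry, additivity or monotonicity of $D$ is assumed.
{\it Classification}: If the two-point divergence may depend on the blocks, every smooth solution with a nondegenerate Hessian is of Bregman or logarithmic type in a power or the logarithm of $\sigma$.
{\it Escort states}: Among these solutions, the quantum ones which can be grouped in both arguments are the multiples of the above quantity evaluated on escort states, one limiting family, and quadratic forms in the logarithms of the states. The same holds classically under permutation symmetry.
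\end{abstract}

\section{Introduction}\label{sec1}
A. Hobson \cite{Hob} derived relative entropy from a short list of conditions, the central one being a grouping axiom. S. Furuichi \cite{Fur} inserted the weights $c^qd^{1-q}$ into that axiom and obtained Tsallis relative entropy. The regularity assumptions were later weakened or removed by E. Gselmann and Gy. Maksa \cite{GM} and by T. Leinster \cite{Lei}. In these theorems the power law of the conclusion is already present in the axiom, so they do not explain why grouping should lead to a power law. The classical characterizations in \cite{Ren,MPST} do produce the parameter, but they start from additivity for independent systems.

For density matrices there is a second question, namely how the noncommuting factors are to be ordered. At $q=1$, Umegaki's relative entropy has been singled out by D. Petz \cite{Pet92}, by H. Wilming, R. Gallego and J. Eisert \cite{WGE}, and recently by G. Gour \cite{Gou} and R. Longo \cite{Lon}. For $q\neq1$, the quantum Tsallis relative entropy studied in \cite{FYK} is built from Petz's trace $\Tr\rho^q\sigma^{1-q}$ \cite{Pet86}. The quantum form of R\'enyi's axioms does not select this trace \cite{MDSFT}. The classification of P. Roy \cite{Roy} shows that additivity and monotonicity together still leave a large convex set of candidates at each positive finite order.

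The present paper answers both questions by one axiom. Write the second state as $d\tau_1+(1-d)\tau_2$, where $\tau_1$ and $\tau_2$ have complementary supports. From Hobson's axiom we keep only the statement that
\begin{equation}\label{intro}
D\bigl(\rho\,|\,d\tau_1+(1-d)\tau_2\bigr)=C+\delta(c|d)\qquad(0<d<1)
\end{equation}
for some numbers $C$ and $c$ which do not depend on $d$. No formula is prescribed for $C$, for $c$ or for the two-point function $\delta$. As in Faddeev's axiom \cite{Fad}, regularity is imposed on the two-point function only: it is a smooth divergence with a negative mixed derivative. For the strictly positive states of one system with at least four levels, Theorem \ref{main} shows that a nonnegative $D$ vanishing on the diagonal is then Tsallis relative entropy on a logarithmic scale, up to a constant factor. Thus the parameter, the symmetry and Petz's ordering are all consequences of grouping. For smooth divergences we also solve the problem in which $\delta$ may depend on $\tau_1,\tau_2$ (Theorem \ref{struct}). Imposing that weaker condition on both arguments leads to the escort states of Tsallis statistics (Theorem \ref{two}).

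The functions that appear are known; the contribution is that there are no others. That Tsallis relative entropy satisfies Eq.(\ref{intro}) on the logarithmic scale is the identity of R. Sibson \cite{Sib}, whose quantum version is due to N. Sharma and N. A. Warsi \cite{SW}. The two types in Theorem \ref{struct} are the Bregman divergences and the logarithmic divergences, whose Pythagorean relations are treated in \cite{Kur,Won}. The classical members of the family in Theorem \ref{two} occur in \cite{CCA} and include the divergences of \cite{FE,KS}. The closest converse results are those of I. Csisz\'ar \cite{Csi}, who assumes locality and transitivity for arbitrary linear constraints, and of S. Amari \cite{Ama}, who works within the $f$-divergences and the Bregman divergences. Both are classical, and neither locality nor a sum form is assumed here. Lemma \ref{lines} is a version of the fundamental theorem of projective geometry for finitely many directions, in the spirit of \cite{AS}.

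Section \ref{sec2} introduces the relative entropies and collects their properties. Section \ref{sec3} recalls the earlier grouping axioms. Section \ref{sec4} solves the grouping identity for smooth divergences. Section \ref{sec5} proves the uniqueness theorem and determines the range of $q$ allowed by monotonicity. Section \ref{sec6} treats grouping in both arguments.

\section{Tsallis relative entropy and escort states}\label{sec2}
\subsection{States, segments and divergences}
An integer $n\geq4$ is fixed throughout. In the {\it quantum case} $\cA$ is the real space of Hermitian $n\times n$ matrices, and in the {\it classical case} it is the space of real diagonal ones. The set of {\it states} is
$$\Omega=\{\rho\in\cA:\rho>0,\ \Tr\rho=1\},$$
and $\rho_0=I/n$. A {\it simplex} is the set of states which are diagonal in a given orthonormal basis. In the classical case the only simplex is $\Omega$. The traceless part of $\log\rho$ is denoted by $\log_0\rho$. The map $\log_0$ is a diffeomorphism of $\Omega$ onto the traceless elements of $\cA$.

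\begin{Def}
Let $\tau_1,\tau_2\in\cA$ be positive semidefinite with trace one, and let their support projections satisfy $P_1+P_2=I$. The set $\ell$ of the states
$$\sigma_d=d\tau_1+(1-d)\tau_2\qquad(0<d<1)$$
is called a {\it segment}.
\end{Def}

Every segment lies in a simplex. Powers and logarithms of $\tau_i$ are taken on its support. For two points $\sigma_c,\sigma_d$ of a segment we also use the coordinates
\begin{equation}\label{odds}
s=\log\frac{c}{1-c},\qquad t=\log\frac{d}{1-d}.
\end{equation}

\begin{Def}
A {\it smooth divergence} is a $C^\infty$ function $D:\Omega\times\Omega\to[0,\infty)$ such that, for each $\rho$, $D(\rho|\rho)=0$ and the Hessian of $D(\rho|\cdot)$ at $\rho$ is positive definite.
\end{Def}

The first derivatives of a smooth divergence vanish on the diagonal. Differentiating this fact shows that, on the diagonal, the Hessians in $\rho$ and in $\sigma$ both equal minus the mixed second derivative. In particular the mixed derivative is nondegenerate there.

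\subsection{Tsallis relative entropy}
Tsallis relative entropy is $D_q(\rho|\sigma)=(1-\Tr\rho^q\sigma^{1-q})/(1-q)$. We use it on a logarithmic scale.

\begin{Def}
For real $q\neq0,1$, put
\begin{equation}\label{Rq}
R_q(\rho|\sigma)=\frac{\log\{1+(q-1)D_q(\rho|\sigma)\}}{q(q-1)}=\frac{\log\Tr\rho^q\sigma^{1-q}}{q(q-1)}.
\end{equation}
The limits are $R_1(\rho|\sigma)=\Tr\rho(\log\rho-\log\sigma)$ and $R_0(\rho|\sigma)=R_1(\sigma|\rho)$. The same expressions for the distributions $(c,1-c)$ and $(d,1-d)$ are denoted by $r_q(c|d)$.

For $m\neq0$, the {\it escort state} is $\rho^{(m)}=\rho^m/\Tr\rho^m$. For $m=a+b\neq0$, put
$$R_{a,b}(\rho|\sigma)=m^{-2}R_{a/m}\bigl(\rho^{(m)}|\sigma^{(m)}\bigr).$$
For $a\neq0$, the limit $b\to-a$ is
$$R_{a,-a}(\rho|\sigma)=\frac1{a^2}\Bigl\{\log\Bigl(\frac1n\Tr\rho^a\sigma^{-a}\Bigr)-\frac an\Tr(\log\rho-\log\sigma)\Bigr\}.$$
\end{Def}

For $q>0$, $qR_q$ is the Petz--R\'enyi divergence. In the coordinates (\ref{odds}), direct differentiation gives, for every real $q$,
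\begin{equation}\label{rq}
\partial_s\partial_tr_q=-z(1-z),\qquad z=\frac1{1+e^{-qs-(1-q)t}}.
\end{equation}

\begin{Prop}\label{props}
Let $q\in\R$ and $(a,b)\neq(0,0)$.
\begin{itemize}
\item[(1)] (Nonnegativity and duality) $R_{a,b}$ is a smooth divergence, and $R_{a,b}(\rho|\sigma)=R_{b,a}(\sigma|\rho)$. This includes $R_q=R_{q,1-q}$.
\item[(2)] (Sibson's identity) For every state $\rho$ and every segment there are $C\in\R$ and $c\in(0,1)$ with $R_q(\rho|\sigma_d)=C+r_q(c|d)$ for all $d$.
\item[(3)] (Grouping) For every state $\rho$ and every segment $\ell$ there is $\omega\in\ell$ such that $R_{a,b}(\rho|\cdot)-R_{a,b}(\omega|\cdot)$ is constant on $\ell$.
\end{itemize}
\end{Prop}

{\it Proof:}
(1) The duality is read off from the definitions. Let $\rho$ and $\sigma$ have eigenvalues $p_i$, $y_j$ and eigenvectors $e_i$, $e'_j$. For $q\neq0,1$,
$$\frac{\Tr\rho^q\sigma^{1-q}-1}{q(q-1)}=\sum_{i,j}|\langle e_i,e'_j\rangle|^2\,\frac{p_i^qy_j^{1-q}-qp_i-(1-q)y_j}{q(q-1)}.$$
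As a function of $p_i$, the last fraction vanishes to first order at $y_j$ and has second derivative $p_i^{q-2}y_j^{1-q}>0$. On compact subsets of $\Omega\times\Omega$, the sum is therefore at least a positive multiple of $\Tr(\rho-\sigma)^2$. Hence $R_q$ is a smooth divergence. For $q=1$ one uses $p_i\log(p_i/y_j)-p_i+y_j$ instead, and $q=0$ follows by duality. The escort map is a diffeomorphism of $\Omega$, which settles $a+b\neq0$.

Finally, $a^2R_{a,-a}$ is the logarithm of the ratio of the arithmetic and geometric means of the eigenvalues of $\sigma^{-a/2}\rho^a\sigma^{-a/2}$. It is nonnegative. When this matrix is $I+Y$, its second order term is half the variance of the eigenvalues of $Y$, which is positive unless $Y$ is scalar.

(2) Take $(c,1-c)$ proportional to the two numbers
\begin{equation}\label{cformula}
\bigl(\Tr\rho^q\tau_i^{1-q}\bigr)^{1/q}\quad(q\neq0),\qquad \exp\Tr\tau_i(\log\rho-\log\tau_i)\quad(q=0),
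\end{equation}
where $i=1,2$ and $\tau_i^0=P_i$. The identity follows by substitution, since $\sigma_d$ is block diagonal.

(3) We have $R_q(\sigma_c|\sigma_d)=r_q(c|d)$, so (2) gives the claim for $R_q$. The escort map sends segments onto segments, which gives it for $a+b\neq0$. For $b=-a$, the only term involving both arguments is the logarithm of $w_1d^{-a}+w_2(1-d)^{-a}$, where $w_i=\Tr\rho^a\tau_i^{-a}>0$. The ratio $w_1/w_2$ already takes every positive value as $\rho$ runs through $\ell$.
\qed

\section{Review of the grouping axioms}\label{sec3}
Let $\rho=c_1\rho_1+c_2\rho_2$ and $\sigma=d_1\tau_1+d_2\tau_2$ be probability distributions, decomposed according to the same two groups of outcomes. The generalized grouping axiom of \cite{Fur} has the form
\begin{equation}\label{furu}
D(\rho|\sigma)=D(c_1,c_2|d_1,d_2)+\sum_{i=1}^2c_i^qd_i^{1-q}D(\rho_i|\tau_i),
\end{equation}
and $q=1$ is the axiom of \cite{Hob}. It is imposed for alphabets of all sizes. Together with continuity, symmetry and vanishing on the diagonal, it yields a multiple of $D_q$ \cite{Fur}.

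For $q=1$, the sum in Eq.(\ref{furu}) does not depend on $d_1$. Hence Eq.(\ref{intro}) holds, with $c$ equal to the marginal $c_1$. For $q\neq1$, Proposition \ref{props} shows that Eq.(\ref{intro}) holds again after a change of scale, with a different $c$. So Eq.(\ref{intro}) is a property common to all values of $q$.

There is a further difference in the quantum case. Eq.(\ref{furu}) has a meaning only when both states are block diagonal, and it says nothing about a pair with no common invariant subspace. Eq.(\ref{intro}) requires only the second state to be block diagonal.

The classification theorems below use one external result.

\begin{The}{\bf (Gleason \cite{Gle})}\label{gleason}
Let $w$ be a nonnegative function of the rank one projections on $\mathbb{C}^n$, $n\geq3$, which has the same sum over every orthonormal basis. Then $w(P)=\Tr WP$ for a positive semidefinite matrix $W$.
\end{The}

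By a change of sign and the addition of a constant, the conclusion holds with a Hermitian $W$ whenever $w$ is bounded on one side.

\section{Solution of the grouping identity}\label{sec4}
\subsection{The axiom and the classification}
We begin with the form of Eq.(\ref{intro}) in which the two-point function may depend on the segment.

\begin{Ax}{\bf (Grouping identity)}
\begin{itemize}
\item[(G)] For every state $\rho$ and every segment $\ell$ there is $\omega\in\ell$ such that
$$D(\rho|\sigma)=D(\rho|\omega)+D(\omega|\sigma)\qquad\mbox{for all }\sigma\in\ell.$$
\end{itemize}
\end{Ax}

When $D$ vanishes on the diagonal, (G) just says that $D(\rho|\cdot)-D(\omega|\cdot)$ is constant on $\ell$. For $b\in\R$, let $\cL_b$ be the following space of functions on $\Omega$:
\begin{align*}
\cL_b&=\{\sigma\mapsto\Tr W\sigma^b:W\in\cA\}\qquad(b\neq0),\\
\cL_0&=\{\sigma\mapsto w_0+\Tr W\log\sigma:w_0\in\R,\ W\in\cA,\ \Tr W=0\}.
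\end{align*}

\begin{The}\label{struct}
A smooth divergence $D$ satisfies (G) if and only if each $D(\rho|\cdot)$ attains a minimum on each segment, and there are $b\in\R$, a function $\Phi$ and elements $u_\rho\in\cL_b$ such that one of the following holds.
\begin{itemize}
\item[(I)] $D(\rho|\sigma)=\Phi(\sigma)-\kappa^{-1}\log u_\rho(\sigma)$, where $\kappa\neq0$ is a constant, $b\neq0$ and $u_\rho>0$.
\item[(II)] $D(\rho|\sigma)=\Phi(\sigma)+u_\rho(\sigma)/v(\sigma)$, where $v\in\cL_b$ is positive and independent of $\rho$.
\end{itemize}
\end{The}

\subsection{Two lemmas}
On a simplex, let $\sigma(x)$, $x\in\R^n$, be the state with eigenvalues $y_i=e^{x_i}/\sum_je^{x_j}$. For a nonempty proper subset $A$ of $\{1,\dots,n\}$, let $1_A$ be its indicator vector and put $\partial_A=\sum_{i\in A}\partial_i$. The segments of the simplex are the images of the lines $x+\R1_A$, and $\partial_A=\partial_t$ along such a line. Three elementary facts about $\cL_b$ will be used.
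\begin{itemize}
\item[(L1)] The restrictions of $\cL_b$ to a segment form the span of $d^b$ and $(1-d)^b$ if $b\neq0$, and the span of $1$ and $t$ if $b=0$.
\item[(L2)] An element of $\cL_b$ is determined by its value and differential at any one state, and these can be prescribed arbitrarily. Indeed, $\sigma\mapsto\sigma^b$ is a homogeneous diffeomorphism of the positive cone for $b\neq0$, and $\log_0$ is a diffeomorphism.
\item[(L3)] On a simplex, put $\hat u(x)=(\sum_je^{x_j})^bu(\sigma(x))$. For $u\in\cL_b$, these are the functions $\sum_iw_ie^{bx_i}$ if $b\neq0$, and $w_0+\sum_iw_ix_i$ with $\sum_{i=1}^nw_i=0$ if $b=0$. On any connected open set they are exactly the solutions of
\begin{equation}\label{sys}
\partial_i\partial_j\hat u=b\,\delta_{ij}\,\partial_i\hat u,\qquad\sum_i\partial_i\hat u=b\hat u,
\end{equation}
because the first equations say that each $e^{-bx_i}\partial_i\hat u$ is constant.
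\end{itemize}
The numbers $w_1,\dots,w_n$ in (L3) are called the {\it coefficients} of $u$ on the simplex.

\begin{Lem}\label{patch}
Let $H:\Omega\to\R$ be smooth on each simplex, and let it agree on each segment with some element of $\cL_b$. Then it agrees on each simplex with an element of $\cL_b$. If the coefficients are bounded on one side, uniformly over the simplices, then $H\in\cL_b$.
\end{Lem}

{\it Proof:}
By (L1), $\hat H(x+t1_A)$ is an affine function of $e^{bt}$, or of $t$ if $b=0$. Thus $\partial_A^2\hat H=b\,\partial_A\hat H$. The sets $A$ with one and two elements give the first equations of (\ref{sys}), and the last one holds by the definition of $\hat H$. This proves the first assertion, and also the second in the classical case.

In the quantum case, let $P$ be the projection onto the $i$-th vector of a basis. The states $yP+y'(I-P)$ form a segment $\ell_P$ which depends only on $P$. On it,
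$$H=w_iy^b+\Bigl(\sum_{j\neq i}w_j\Bigr)y'^{\,b}\quad(b\neq0),\qquad H=w_0+w_i\log(y/y')\quad(b=0).$$
Hence $w_i$ depends only on $P$. The sum of the coefficients is $n^bH(\rho_0)$ if $b\neq0$. If $b=0$, the sum is zero and $w_0=H(\rho_0)$. Theorem \ref{gleason} gives $w_i=\Tr WP$, and so $H\in\cL_b$.
\qed

The next lemma is the source of the power law. We write $T_i=\partial_iT$ and $T_{ij}=\partial_i\partial_jT$.

\begin{Lem}\label{lines}
Let $T$ be a smooth map from $\R^n$ to a finite-dimensional real vector space, with $\sum_iT_i=0$. Suppose that $T$ sends every line $x+\R1_A$ into a straight line and has rank $n-1$ at some point. Then $T$ has rank $n-1$ everywhere. Moreover, there are $b\in\R$ and a positive solution $\hat v$ of (\ref{sys}) such that the components of $\hat vT$ solve (\ref{sys}). The functions $\gamma_i=-\partial_i\log\hat v$ satisfy
\begin{align}
T_{ij}&=\gamma_jT_i+\gamma_iT_j+b\,\delta_{ij}T_i,\qquad b=-\sum_i\gamma_i,\label{Teq}\\
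\partial_j\gamma_i&=\gamma_i\gamma_j+b\,\delta_{ij}\gamma_i,\label{geq}
\end{align}
and they are uniquely determined by the equations (\ref{Teq}) with $i\neq j$.
\end{Lem}

{\it Proof:}
Let $U$ be a connected component of the open set on which the rank is $n-1$. On $U$, the only linear relation among the $T_i$ is $\sum_iT_i=0$. Since $n\geq4$, any three of them are independent.

By hypothesis, $\partial_A^2T$ is a multiple of $\partial_AT$ on $U$. Taking $|A|=1$ and $|A|=2$, we obtain unique smooth functions with
$$T_{ii}=\alpha_iT_i,\qquad T_{ij}=\gamma_{ij}T_i+\gamma_{ji}T_j\quad(i\neq j).$$
Applying $\partial_i$ to $\sum_jT_j=0$ gives
$$\Bigl(\alpha_i+\sum_{j\neq i}\gamma_{ij}\Bigr)T_i+\sum_{j\neq i}\gamma_{ji}T_j=0.$$
The $n$ coefficients must be equal; call their value $\gamma_i$. Then $\gamma_{ji}=\gamma_i$ and $\alpha_i=2\gamma_i-\sum_j\gamma_j$. This is Eq.(\ref{Teq}) on $U$, where for the moment $b$ is a function of $x$.

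For distinct $i,j,k$, the coefficient of $T_i$ is $\partial_k\gamma_j+\gamma_j\gamma_k$ in $\partial_kT_{ij}$, and it is $2\gamma_j\gamma_k$ in $\partial_iT_{jk}$. Hence $\partial_k\gamma_j=\gamma_j\gamma_k$. Using this, we find for $k\neq i$
\begin{align*}
\partial_kT_{ii}&=(4\gamma_i\gamma_k+b\gamma_k+\partial_kb)T_i+(2\gamma_i^2+b\gamma_i)T_k,\\
\partial_iT_{ik}&=(4\gamma_i\gamma_k+b\gamma_k)T_i+(\partial_i\gamma_i+\gamma_i^2)T_k.
\end{align*}
Therefore $b$ is constant on $U$, and Eq.(\ref{geq}) holds there.

The right-hand side of Eq.(\ref{geq}) is symmetric in $i,j$, so locally $\gamma_i=-\partial_i\log\hat v$ with $\hat v>0$. We have
$$\partial_i\partial_j\hat v=(\gamma_i\gamma_j-\partial_j\gamma_i)\hat v=b\,\delta_{ij}\partial_i\hat v,\qquad\sum_i\partial_i\hat v=b\hat v.$$
By Eq.(\ref{Teq}) and the product rule, $\hat u=\hat vT$ also solves (\ref{sys}). Local solutions of (\ref{sys}) extend uniquely to $\R^n$ by (L3), and overlapping local choices of $\hat v$ are proportional. As $U$ is connected, there are global solutions $\hat v,\hat u$ with $\hat v>0$ and $\hat u=\hat vT$ on all of $U$.

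It remains to prove $U=\R^n$. Since $T$ has rank $n-1$ on $U$, the function $\hat v$ and the components of $\hat u$ span a space of dimension at least $n$. They therefore span all solutions of (\ref{sys}). Suppose that $x^*$ is a boundary point of $U$. If $\hat v(x^*)=0$, then $\hat u(x^*)=0$ by the continuity of $T$, and every solution vanishes at $x^*$. This is false for the solution $e^{bx_1}$. So $\hat v(x^*)>0$, and $\hat u/\hat v$ has rank $n-1$ at $x^*$ by (L2). By continuity, $T$ has the same differential at $x^*$. Thus $x^*\in U$, a contradiction.
\qed

\subsection{The classical case}
For a constant $\kappa$, define
\begin{equation}\label{gdef}
g_\rho=\exp\bigl(-\kappa\{D(\rho|\cdot)-D(\rho_0|\cdot)\}\bigr)\quad(\kappa\neq0),\qquad g_\rho=D(\rho|\cdot)-D(\rho_0|\cdot)\quad(\kappa=0).
\end{equation}
On a segment, put $K(s,t)=\partial_s\partial_tD(\sigma_c|\sigma_d)$.

\begin{Prop}\label{classical}
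In the classical case, let $D$ be a smooth divergence satisfying (G). There are constants $b,\kappa$ and a positive $v\in\cL_b$ such that $vg_\rho\in\cL_b$ for every $\rho$. On every segment $K<0$, and $\beta=\partial_t\log(-K)$ satisfies
\begin{equation}\label{inv}
\partial_s\beta=2\kappa K,\qquad\partial_t\beta=\tfrac12(\beta^2-b^2).
\end{equation}
\end{Prop}

{\it Proof:}
Put $f(p,x)=D(p|\sigma(x))$ for $p\in\Omega$, and let $\ddp$ be the exterior derivative in $p$. Take three points $\sigma,\sigma',\sigma''$ of a segment $\ell$, and consider the map
$$p\mapsto\bigl(D(p|\sigma')-D(p|\sigma),\ D(p|\sigma'')-D(p|\sigma)\bigr)\in\R^2.$$
By (G), its image equals the image of $\ell$, which has measure zero. So its differential has rank at most one everywhere. In other words, for each fixed $p$ the map $T(x)=\ddp f(p,x)$ sends every line $x+\R1_A$ into a straight line. It has rank $n-1$ where $\sigma(x)=p$.

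Lemma \ref{lines} now supplies $b(p)$, a positive $v_p\in\cL_{b(p)}$ and functions $\gamma_i(p,x)$. The latter are smooth in $(p,x)$, since they are the unique solution of the linear equations (\ref{Teq}). Put $\xi_i=\partial_if$, so that $T_i=\ddp\xi_i$. For $i\neq j$, Eq.(\ref{Teq}) reads $\ddp(\partial_i\partial_jf)=\gamma_j\ddp\xi_i+\gamma_i\ddp\xi_j$. Applying $\ddp$, we get
\begin{equation}\label{wedge}
\ddp\gamma_j\wedge\ddp\xi_i+\ddp\gamma_i\wedge\ddp\xi_j=0.
\end{equation}
Exterior multiplication by $\ddp\xi_i$ shows that $\ddp\gamma_i\in\spn\{\ddp\xi_i,\ddp\xi_j\}$ for every $j\neq i$. Any three of the $\ddp\xi_j$ are independent, so $\ddp\gamma_i$ is a multiple of $\ddp\xi_i$. By Eq.(\ref{wedge}), the factor does not depend on $i$:
\begin{equation}\label{kappa}
\ddp\gamma_i=\kappa\,\ddp\xi_i.
\end{equation}
Summing over $i$ gives $\ddp b=0$. Applying $\ddp$ gives $\ddp\kappa\wedge\ddp\xi_i=0$ for all $i$, hence $\ddp\kappa=0$. Applying $\ddp$ to $\partial_j\gamma_i=\partial_i\gamma_j$ gives $(\partial_j\kappa)\ddp\xi_i=(\partial_i\kappa)\ddp\xi_j$, hence $\partial_i\kappa=0$. So $b$ and $\kappa$ are constants.

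Put $v=v_{\rho_0}$. By Eq.(\ref{kappa}), $\gamma_i-\kappa\xi_i$ is independent of $p$. Consequently
$$\log(v_p/v)+\kappa\{D(p|\cdot)-D(\rho_0|\cdot)\}$$
is a constant function for each $p$. If $\kappa\neq0$, this says that $vg_p$ is a multiple of $v_p$. If $\kappa=0$, it says that $v_p$ is a multiple of $v$. Then every first derivative in $p$ of $v\,D(p|\cdot)$ lies in $\cL_b$ by Lemma \ref{lines}, and integration from $\rho_0$ to $p$ gives $vg_p\in\cL_b$.

Finally, take a segment with direction $1_A$ and put $\gamma_A=\sum_{i\in A}\gamma_i$. Eq.(\ref{Teq}) gives $\partial_A^2T=(2\gamma_A+b)\partial_AT$, and therefore $\partial_tK=(2\gamma_A+b)K$. Since $K(s,s)<0$, we have $K<0$ everywhere, and
\begin{equation}\label{beta}
\beta=2\gamma_A+b.
\end{equation}
The two identities (\ref{inv}) follow from Eq.(\ref{kappa}) and Eq.(\ref{geq}), respectively.
\qed

\subsection{Proof of Theorem \ref{struct}}
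Assume (G). The minimum over $\ell$ is attained at $\omega$. We first extend Proposition \ref{classical} to the quantum case. Applied to the simplex of each basis, it gives $b$, $\kappa$ and $v$, which might depend on the basis.

By Eq.(\ref{inv}), $\kappa$ and $b^2$ can be computed from any one segment of the simplex. Two bases with a common vector share a segment $\ell_P$. Any two bases are linked by a chain of such pairs, because any two vectors are orthogonal to a third. So $\kappa$ and $b^2$ are independent of the basis. By Eq.(\ref{Teq}), $b$ depends continuously on the basis. The unitary group is connected, so $b$ itself is constant.

If $b=0$, a positive element of $\cL_0$ is constant, and we take $v=1$. If $b\neq0$, the coefficients $w_i$ of $v$ on a simplex are nonnegative, and we normalize their sum to one. Let $P$ be the projection onto the $i$-th basis vector, and take $\omega\in\ell_P$ with $\omega\neq\rho_0$. Since $K<0$, the function $g_\omega$ is not constant on $\ell_P$. There it is a fractional linear function of $\zeta=(y/y')^b$ with denominator $w_i\zeta+1-w_i$. Its pole, which may be at infinity, determines $w_i$. Thus $w_i$ depends only on $P$. By Theorem \ref{gleason}, the functions $v$ on the simplices are restrictions of one positive $v\in\cL_b$.

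Now let $\rho$ be any state. On a segment, (G) shows that $g_\rho$ differs from some $g_\omega$, with $\omega$ in that segment, by a constant factor if $\kappa\neq0$ and by an additive constant if $\kappa=0$. Hence the smooth function $vg_\rho$ agrees on each segment with an element of $\cL_b$. Its coefficients depend continuously on the basis and so are bounded. Lemma \ref{patch} gives $vg_\rho\in\cL_b$.

In both cases, put $u_\rho=vg_\rho$. Then Eq.(\ref{gdef}) gives (I) if $\kappa\neq0$ and (II) if $\kappa=0$. If $\kappa\neq0$ and $b=0$, all the positive functions $u_\rho$ would be constant, contrary to $K<0$.

Conversely, suppose that $D$ has the form (I) or (II), and let $\omega$ minimize $D(\rho|\cdot)$ on $\ell$. The difference $D(\rho|\cdot)-D(\omega|\cdot)$ is stationary along $\ell$ at $\omega$. It equals $-\kappa^{-1}\log(u_\rho/u_\omega)$ or $(u_\rho-u_\omega)/v$. By (L1), the quotient is a fractional linear function of $e^{bt}$ or of $t$. Such a function is constant if it has a stationary point. This proves (G).
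\qed

\section{Uniqueness theorem for Tsallis relative entropy}\label{sec5}
\subsection{The parameter-free axiom}
We now require the same two-point function on all segments. In return, nothing is assumed about the continuity or measurability of $D:\Omega\times\Omega\to\R$.

\begin{Ax}{\bf (Parameter-free grouping axiom)}\label{ax}
There is a function $\delta(c|d)$ on $(0,1)^2$ such that the following hold.
\begin{itemize}
\item[(A1)] {\it Nonnegativity}: $D(\rho|\sigma)\geq0=D(\rho|\rho)$ and $\delta(c|d)\geq0=\delta(c|c)$.
\item[(A2)] {\it Regularity of the two-point function}: $\delta$ is $C^\infty$, and $\partial_c\partial_d\delta<0$.
\item[(A3)] {\it Grouping}: For every state $\rho$ and every segment there are $C\in\R$ and $c\in(0,1)$ such that
$$D(\rho|\sigma_d)=C+\delta(c|d)\qquad(0<d<1).$$
\end{itemize}
\end{Ax}

The inequality in (A2) says that raising $d$ becomes more favourable as $c$ increases.

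\begin{The}\label{main}
In the classical and in the quantum case, with $n\geq4$, a function $D$ satisfies Axiom \ref{ax} if and only if
$$D=\lambda R_q$$
for some $\lambda>0$ and $q\in\R$.
\end{The}

{\it Proof:}
The function $\lambda R_q$ satisfies the axiom by Proposition \ref{props} and Eq.(\ref{rq}). For the converse, we regard $\delta$ as a function $\delta(s,t)$ of the coordinates (\ref{odds}). On a simplex, put
$$t_A(x)=\log\sum_{i\in A}e^{x_i}-\log\sum_{i\notin A}e^{x_i}.$$

{\it Step 1: For every $\rho$, the function $D(\rho|\cdot)$ is smooth on every simplex.}
Put $f(x)=D(\rho|\sigma(x))$. Fix $i$, let $A=\{i\}$, and let $x^0,x^1$ be obtained from $x$ by replacing $x_i$ with $0,1$. On the line through these points, $f=C+\delta(s,t_A)$ by (A3). By (A2), the map
$$(s,t)\mapsto\bigl(\delta(s,t+1)-\delta(s,t),\ t\bigr)$$
is a diffeomorphism onto an open set. Therefore $s$ is a smooth function of $f(x^1)-f(x^0)$ and $t_A(x^0)$, and
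$$f(x)=f(x^0)+\delta(s,t_A(x))-\delta(s,t_A(x^0)).$$
By induction on $i$, $f$ is smooth in $(x_1,\dots,x_i)$ when the other coordinates are fixed. The case $i=n$ is the claim.

{\it Step 2: On pairs of states from one simplex, $D$ is a smooth divergence satisfying (G).}
By (A2), the map $(s,t)\mapsto(t,\partial_t\delta)$ is also a diffeomorphism onto an open set. So $\partial_t^2\delta=h(t,\partial_t\delta)$ for a smooth function $h$. For $p$ in the simplex, $f(x)=D(p|\sigma(x))$ then satisfies
$$\partial_A^2f=h(t_A(x),\partial_Af).$$
The equations with $|A|\leq2$ express every $\partial_i\partial_jf$ as a smooth function of $x$ and $\nabla f$, and this function does not depend on $p$. By (A1), $f=0$ and $\nabla f=0$ at $x=\log p$. Along the straight path from $\log p$ to $x$, the pair $(f,\nabla f)$ thus solves an ordinary differential equation with zero initial value, in which $p$ and $x$ enter as smooth parameters. Hence $D$ is jointly smooth.

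For a point $\sigma_c$ of a segment, (A3) gives $D(\sigma_c|\sigma_d)=C+\delta(c'|d)$. Both this function and $\delta(c|d)$ are stationary at $d=c$. So $c'=c$ by (A2), and then $C=0$. Thus $D(\sigma_c|\sigma_d)=\delta(c|d)$, and (A3) becomes (G).

Let $B$ be the Hessian of $f$ at $x=\log p$, and put $p_A=\sum_{i\in A}p_i$. Then $B(1_A,1_A)=\varphi(p_A)$, where $\varphi(c)=-(\partial_s\partial_t\delta)(s,s)>0$. Since $B$ is bilinear,
$$\varphi(p_1+p_2+p_3)-\varphi(p_1+p_2)-\varphi(p_1+p_3)-\varphi(p_2+p_3)+\varphi(p_1)+\varphi(p_2)+\varphi(p_3)=0$$
for all positive $p_1,p_2,p_3$ with sum less than one. Differentiating once in each variable gives $\varphi'''=0$. Substituting back shows that $\varphi$ has no constant term. Replacing $A$ by its complement gives $\varphi(c)=\varphi(1-c)$. Hence $\varphi(c)=\lambda c(1-c)$ with $\lambda>0$, and $B_{ij}=\lambda(\delta_{ij}p_i-p_ip_j)$. This form is positive definite modulo constant vectors, as required.

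{\it Step 3: $\delta=\lambda r_q$.}
Apply Proposition \ref{classical} to the simplex. The functions $K$ and $\beta$ are computed from $\delta$, so they are the same on all segments. By Eq.(\ref{beta}), at $x=\log p$ we have $\gamma_A=\nu(p_A)$ for one smooth function $\nu$. It satisfies $\nu(p_1+p_2)=\nu(p_1)+\nu(p_2)$ and is therefore linear. As $\sum_i\gamma_i=-b$, we get $\nu(c)=-bc$. Thus
$$\beta(s,s)=b(1-2c),\qquad K(s,s)=-\lambda c(1-c).$$
For fixed $s$, these are initial values for the system
$$\partial_t\beta=\tfrac12(\beta^2-b^2),\qquad\partial_tK=\beta K.$$
Put $q=1-b$ and take $z$ from Eq.(\ref{rq}). The pair $\bigl(b(1-2z),\,-\lambda z(1-z)\bigr)$ solves the same initial value problem. So $\partial_s\partial_t(\delta-\lambda r_q)=0$. Both $\delta$ and $r_q$ vanish to first order on the diagonal, and hence $\delta=\lambda r_q$.

{\it Step 4: $D=\lambda R_q$ for all pairs, commuting or not.}
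We may take $\lambda=1$. Fix $\rho$ and define
$$H(\sigma)=\begin{cases}\exp\{q(q-1)D(\rho|\sigma)\}&(q\neq0,1),\\ D(\rho|\sigma)-\Tr\sigma\log\sigma&(q=0),\\ D(\rho|\sigma)+\frac1n\Tr\log\sigma&(q=1).\end{cases}$$
By (A3), Step 3 and (L1), $H$ agrees on every segment with an element of $\cL_{1-q}$. It is smooth on every simplex by Step 1, so the first part of Lemma \ref{patch} applies. For $q\neq1$ we have $H\geq0$, and the coefficients are nonnegative. For $q=1$ we have
$$D(\rho|\sigma)=w_0+\sum_i(w_i-1/n)\log y_i\geq0$$
on a simplex, which forces $w_i\leq1/n$. The second part of Lemma \ref{patch} gives $H\in\cL_{1-q}$. In particular, $D(\rho|\cdot)$ is smooth on $\Omega$.

The function formed in the same way from $R_q$ also lies in $\cL_{1-q}$. It has the same value and differential as $H$ at $\sigma=\rho$, because $D(\rho|\cdot)$ and $R_q(\rho|\cdot)$ both take their minimum $0$ there. By (L2), the two functions coincide.
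\qed

\begin{Rem}
The number $c$ in (A3) is unique by (A2), so it is given by (\ref{cformula}). For $q\neq1$ it varies with $\tau_1$ when $P_1$ is fixed and has rank at least two. If $c$ is required to be the marginal $\Tr\rho P_1$, as in Hobson's axiom, then $q=1$ and $D$ is a multiple of the Kullback--Leibler or Umegaki relative entropy.
\end{Rem}

\begin{Rem}
Some restrictions on $n$ and on $\delta$ are necessary. For $n=2$, the function $\Tr(\rho-\sigma)^2$ satisfies the axiom, since the segments are the diameters of the Bloch ball. In the classical case, $\log\max_i(\rho_{ii}/\sigma_{ii})$ satisfies (A1) and (A3) with a continuous $\delta$, so (A2) cannot be replaced by continuity alone.
\end{Rem}

\subsection{Characterization of the range of $q$}
The following consequence relates (G) to Axiom \ref{ax}. Here {\it monotone} means that $D$ does not increase under a completely positive trace-preserving map of the $n\times n$ matrices, whenever both images lie in $\Omega$.

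\begin{Prop}
In the quantum case, a smooth divergence is monotone and satisfies (G) if and only if it equals $\lambda R_q$ with $\lambda>0$ and $-1\leq q\leq2$.
\end{Prop}

{\it Proof:}
The monotonicity of $R_q$ for $0<q\leq2$ is known \cite{Pet86,HMPB}, and $-1\leq q\leq0$ follows by duality.

Conversely, let $D$ be monotone and satisfy (G). For two segments, the map $X\mapsto\sum_i(\Tr XP_i)\tau'_i$ sends $\sigma_d$ to $\sigma'_d$, and a map of the same kind sends it back. Hence $D(\sigma_c|\sigma_d)$ does not depend on the segment. Its mixed derivative is negative by Proposition \ref{classical}. Thus Axiom \ref{ax} holds, and $D=\lambda R_q$.

The remaining restriction on $q$ is known, and we check it in the fixed dimension $n$ by the reverse test of \cite{Mat}. By duality it is enough to exclude $q>2$. Write $\sigma^{-1/2}\rho\sigma^{-1/2}=\sum_j\mu_jQ_j$ with orthogonal rank one projections $Q_j$, and put $y_j=\Tr\sigma Q_j$. The map $X\mapsto\sum_jX_{jj}\,\sigma^{1/2}Q_j\sigma^{1/2}/y_j$ sends the diagonal states $(\mu_jy_j)$ and $(y_j)$ to $\rho$ and $\sigma$. Monotonicity would therefore give $\Tr\rho^q\sigma^{1-q}\leq2^q$ whenever $\rho\leq2\sigma$.

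Take $\sigma$ diagonal with first two entries $1/2$ and $\varepsilon$, and obtain $\rho$ by putting $\sqrt\varepsilon/4$ in the positions $(1,2)$ and $(2,1)$. Then $0<\rho\leq2\sigma$. The larger eigenvalue of this $2\times2$ block lies in $[1/2,1]$, and the second component of its unit eigenvector has square at least $\varepsilon/17$. So $\Tr\rho^q\sigma^{1-q}\geq2^{-q}\varepsilon^{2-q}/17$, which is unbounded as $\varepsilon\to0$.
\qed

\section{Grouping in both arguments and escort states}\label{sec6}
Condition (G) by itself has many solutions. For example, one may add to $R_0(\rho|\sigma)$ the Bregman divergence $\Psi(\sigma)-\Psi(\rho)-\Psi'(\rho)(\sigma-\rho)$ of any smooth convex function $\Psi$ on $\cA$; this gives type (II) with $b=1$. The arbitrary function disappears when the first argument can be grouped as well, even though no two segments are compared.

\begin{Ax}{\bf (Two-sided grouping axiom)}\label{axtwo}
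Both $D$ and the transposed function $(\rho,\sigma)\mapsto D(\sigma|\rho)$ satisfy (G).
\end{Ax}

\begin{The}\label{two}
Let $D$ be a smooth divergence. In the classical case, assume also that it is invariant under simultaneous permutations of the outcomes. Then $D$ satisfies Axiom \ref{axtwo} if and only if one of the following holds.
\begin{itemize}
\item[(1)] $D=\lambda R_{a,b}$ with $\lambda>0$ and $(a,b)\neq(0,0)$.
\item[(2)] $D(\rho|\sigma)$ is a positive definite quadratic form in $\log_0\rho-\log_0\sigma$.
\end{itemize}
\end{The}

The proof uses the fact that the point $\omega$ in (G) has to lie inside the segment. The following lemma extracts its consequence.

\begin{Lem}\label{face}
Let $a\neq0$, let $\ell$ be a segment, and let $Z,Z'\in\cA$ with $\Tr\rho^aZ'>0$ on $\Omega$. Suppose that $\chi(\rho)=\Tr\rho^aZ/\Tr\rho^aZ'$ is not constant on $\ell$ and that $\chi(\Omega)=\chi(\ell)$. Then $\spn\{Z,Z'\}$ has a basis $Z_1,Z_2$ with $Z_i=P_iZ_iP_i$.
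\end{Lem}

{\it Proof:}
Since $\chi$ is not constant on $\ell$, the trace pairing between $\{Z,Z'\}$ and $\{\tau_1^a,\tau_2^a\}$ is nondegenerate. Choose the basis with $\Tr\tau_i^aZ_j=\delta_{ij}$. Given $\rho$, take $\omega\in\ell$ with $\chi(\omega)=\chi(\rho)$. On $\spn\{Z,Z'\}$, the functionals defined by $\rho^a$ and $\omega^a$ are positive multiples of each other. Hence $\Tr\rho^aZ_j>0$ for every $\rho$, and $Z_j$ is positive semidefinite. Now $\Tr\tau_2^aZ_1=0$ implies $Z_1=P_1Z_1P_1$, and likewise for $Z_2$.
\qed

{\it Proof of Theorem \ref{two}:}
The functions (1) satisfy the axiom by Proposition \ref{props}. The map $\log_0$ sends each segment onto a full straight line, so the functions (2) satisfy it by orthogonal projection.

Conversely, Section \ref{sec4} gives data $\kappa,b,v$ for $D$ and data $\kappa',a,v'$ for its transpose. The first identity in (\ref{inv}) is $\partial_s\partial_t\log(-K)=2\kappa K$. It is symmetric in $s$ and $t$, so $\kappa'=\kappa$. By Eq.(\ref{Teq}) at $p=\rho_0$, the functions $v$ and $v'$ are determined by $D$ up to constant factors. In the classical case they are therefore permutation invariant.

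Write $F\sim F'$ if $F-F'$ is a function of $\rho$ plus a function of $\sigma$. If $D\sim\lambda D'$ for a smooth divergence $D'$, then both of these functions have zero differential, as one sees on the diagonal. Hence $D=\lambda D'$, and $\lambda>0$. Also,
\begin{equation}\label{sim}
R_{a,b}\sim-\frac1{ab}\log\Tr\rho^a\sigma^b\quad(ab\neq0),\qquad R_{a,0}\sim-\frac1a\Tr\rho^{(a)}\log\sigma.
\end{equation}
It thus suffices to determine $D$ up to $\sim$. We shall use that a function of two variables which lies in a fixed finite-dimensional space in each variable separately lies in the tensor product of the two spaces.

{\it Case 1: $\kappa\neq0$.}
Here $ab\neq0$. By the two representations (I), dividing $e^{-\kappa D}$ by a positive function of $\rho$ and a positive function of $\sigma$ gives an element of $\cL_a\otimes\cL_b$. So
$$D\sim-\kappa^{-1}\log F,\qquad F(\rho,\sigma)=\Tr\rho^a\Lambda(\sigma^b)>0,$$
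where $\Lambda$ is a linear map of $\cA$ and $F(\rho_0,\cdot)$ is proportional to $v$. The mixed derivative of $\log F$ has rank at most $\operatorname{rank}\Lambda-1$. It is nondegenerate on the diagonal, so $\Lambda$ is invertible.

For a segment $\ell$, put $Z=\Lambda(\tau_1^b)$ and $Z'=\Lambda(\tau_1^b+\tau_2^b)$. The difference $D(\rho|\cdot)-D(\omega|\cdot)$ is constant on $\ell$ exactly when $\chi(\rho)=\chi(\omega)$. Therefore (G) and $K<0$ give the hypotheses of Lemma \ref{face}. Take for $\tau_2$ a rank one projection $P$. Then $Z_2$ is a nonzero multiple of $P$, so that
$$\Lambda^{-1}(P)\in\spn\{\tau_1^b,P\}$$
for every $\tau_1$ with support $I-P$. Varying $\tau_1$ shows that $P$ is an eigenvector of $\Lambda$.

In the quantum case, the rank one projections form a connected set which spans $\cA$. The eigenvalue is continuous on this set and takes finitely many values, so $\Lambda$ is scalar. In the classical case $\Lambda$ is diagonal, and it is scalar because $v$ is permutation invariant. By (\ref{sim}), $D=\lambda R_{a,b}$.

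{\it Case 2: $\kappa=0$ and $(a,b)\neq(0,0)$.}
By duality we may assume $a\neq0$, and we write $v'(\rho)=\Tr\rho^aV$. Put $\theta(\sigma)=\sigma^b/v(\sigma)$ if $b\neq0$, and $\theta(\sigma)=\log_0\sigma$ if $b=0$. This is a diffeomorphism onto an open subset of an affine hyperplane in $\cA$, and $\cL_b/v$ consists of the affine functions of $\theta$. By the two representations (II), the function $D(\rho|\sigma)-D(\rho_0|\sigma)-D(\rho|\rho_0)$ lies in $(\cL_a/v')\otimes(\cL_b/v)$. Hence
$$D\sim\frac{\Tr\rho^a\Lambda(\theta(\sigma))}{\Tr\rho^aV}$$
for a linear map $\Lambda$. Since the mixed derivative is nondegenerate, $\Lambda$ is injective modulo $\R V$ on the directions of the hyperplane.

The image $\theta(\ell)$ of a segment lies on a line; let $E_\ell\neq0$ be its direction. As in Case 1, Lemma \ref{face} applies to $Z=\Lambda(E_\ell)$ and $Z'=V$. It shows that $V$ commutes with every projection, so $V$ is scalar in the quantum case. In the classical case $V$ is scalar by permutation invariance. It follows that $Z_i$ is a multiple of $P_i$, and therefore
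\begin{equation}\label{dir}
\Lambda(E_\ell)\in\spn\{P_1,I\}.
\end{equation}
Thus $P_1$ alone determines $E_\ell$ up to a factor.

If $b\neq0$, then $E_\ell\in\spn\{\tau_1^b,\tau_2^b\}$. Choose $P_1$ and $P_2$ of rank at least two, and change both $\tau_1$ and $\tau_2$. The two spans meet only in $0$, a contradiction. Hence $b=0$, and $E_\ell$ may be taken equal to $P_1$ modulo $\R I$.

By (\ref{dir}), every projection other than $0$ and $I$ is an eigenvector of the map induced by $\Lambda$ on $\cA/\R I$. Two orthogonal rank one projections are independent modulo $\R I$, and their sum is again an eigenvector, so they have the same eigenvalue. Any two rank one projections are orthogonal to a third. The induced map is therefore scalar, and $D\sim\mu\Tr\rho^{(a)}\log\sigma$ for a constant $\mu$. By (\ref{sim}), $D=\lambda R_{a,0}$.

{\it Case 3: $\kappa=a=b=0$.}
The same tensor product argument gives $D\sim-B(\log_0\rho,\log_0\sigma)$ for a bilinear form $B$. This form is the Hessian of $D$ on the diagonal, so it is symmetric and positive definite. Hence $D=\frac12B(X,X)$ with $X=\log_0\rho-\log_0\sigma$.
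\qed

\section{Conclusions}\label{sec7}
For the strictly positive states of a single system with $n\geq4$ levels, Tsallis relative entropy on the logarithmic scale was derived from a grouping axiom which contains no parameter. Regularity was required only of the two-point function. The symmetry condition used in \cite{Hob,Fur} turned out to be a consequence, and in the quantum case the axiom selects the trace $\Tr\rho^q\sigma^{1-q}$ without any appeal to additivity or monotonicity.

For smooth divergences, the grouping identity was solved without comparing different segments. Grouping in one argument forces a power or the logarithm of that argument to appear. Grouping in both arguments, with permutation symmetry in the classical case, leaves only Tsallis relative entropy of escort states, its limit $R_{a,-a}$ and the quadratic forms. The case $n=3$ is not settled here, since Lemma \ref{lines} and Proposition \ref{classical} use three independent directions in a simplex.

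\end{document}
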